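\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{times}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\makeatletter
\def\thm@space@setup{\thm@preskip=\parskip \thm@postskip=0pt}
\makeatother

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\defn}{\emph}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\KL}{KL}

\title{\textbf{Stable Matching with Short Predictions:\\ Tight Query Bounds and the Optimality of Rank Windows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we ask how much a trusted prediction can reduce the number of preference queries needed to find a stable matching. McCauley, Moseley, Niaparast, and Singh showed that it is enough to read one window of each hospital's list, provided that some stable matching lies inside the windows. With $n$ agents per side, windows described by $S$ bits in total reduce the cost to $O(n+n^2 2^{-S/n})$ lookups.

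We prove that no other $S$-bit prediction does better in the worst case, up to a constant factor and an additive $O(n)$. This holds even if the predictor sees the whole instance, and the algorithm is randomized and may also ask any yes/no question about either side of the market. More generally, suppose that $n$ residents fill $m$ hospitals of equal capacity, and that the output must agree with a stable matching on a fixed fraction $\delta$ of the residents. We show that the optimal number $T$ of queries satisfies $T+n=\Theta_\delta(n+nm\,2^{-S/(\delta n)})$. The main tool is a direct product theorem for finding many common elements of two sets, in which the base of the exponent is tight up to a constant factor.
\end{abstract}

\section{Introduction}

Clearinghouses such as the National Resident Matching Program assign residents to hospitals on the basis of ranked lists. Producing these lists takes applications and interviews, so it matters how much of the preferences a matching algorithm has to inspect. For the \defn{stable matching problem}~\citep{gs62} with $n$ agents per side, the worst-case answer is $\Theta(n^2)$ list entries~\citep{nh90}.

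\citet{mmns26} recently showed that predictions can avoid this cost. In their window-truncated deferred-acceptance algorithm (WDA), each hospital is given a window of ranks and discards the rest of its list. If some stable matching lies inside the windows, then WDA finds a stable matching, at a cost proportional to the total length of the windows. For example, telling each hospital which half of its list contains its partner takes one bit per hospital and halves the work. A second bit halves it again.

Ranks are only one of many things that could be predicted. A forecast could instead name tiers of agents, admission cutoffs, or the pairs most likely to block. It is conceivable that a few well-chosen bits per hospital would remove nearly all of the work. This leads to two questions.

\begin{enumerate}
\item \textbf{Choice of Prediction:} Is there any prediction that saves more queries than rank windows with the same description length?
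\item \textbf{Choice of Task:} How does the value of a prediction change when hospitals have several positions, or when only part of the output needs to be right?
\end{enumerate}

\subsection{Our Model: Predictions of Bounded Length}\label{sec:model}

Work on \emph{algorithms with predictions}~\citep{mv22} usually fixes what is predicted and then measures its error. To compare all kinds of predictions at once, we measure their length, as is done in advice complexity~\citep{efkr11}.

A \defn{scheme} consists of a predictor and an algorithm. The predictor sees the entire instance and the algorithm's random coins, and produces a prediction $Z$. The scheme is an \defn{$S$-bit scheme} if $Z$ comes from a fixed set of at most $2^S$ values. The algorithm receives $Z$, makes at most $T$ adaptive queries to the instance, and outputs a matching. Computation is free.

The prediction is \emph{trusted}: the algorithm has to succeed only when $Z$ comes from its own predictor. The analysis of WDA makes the same assumption when it promises that the windows contain a stable matching. By stopping the algorithm early if needed, we may assume that it respects the budget $T$ on every instance and every prediction.

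\subsection{Stable Matching with Preference Queries}

An instance $I$ has $n$ residents and $m$ hospitals. Each hospital has $q$ positions, and $n=mq$. Each agent $a$ has a strict and complete preference list $L(a)$ over the other side. A \defn{matching} $\mu$ assigns each resident $r$ to a hospital $\mu(r)$, so that each hospital $h$ receives a set $\mu(h)$ of $q$ residents. A pair $(r,h)$ \defn{blocks} $\mu$ if $r$ prefers $h$ to $\mu(r)$ and $h$ prefers $r$ to some member of $\mu(h)$. A matching that no pair blocks is \defn{stable}. The one-to-one case $q=1$ is the setting of \citet{mmns26}.

For $\delta\in(0,1]$, a matching is \defn{$\delta$-accurate} if there is a stable matching with which it agrees on at least $\delta n$ residents. For $q=1$, this is the notion of approximate stability used by \citet{gnor19}. The $1$-accurate matchings are exactly the stable ones.

\paragraph{Query model.} We allow two kinds of queries, each at unit cost.
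\begin{itemize}[noitemsep]
\item A \textbf{list query} asks for the agent at a given rank of a list, or for the rank of a given agent on a list.
\item A \textbf{Boolean query} asks an arbitrary yes/no question about the lists of all the hospitals, or about the lists of all the residents.
\end{itemize}
Boolean queries can simulate any communication protocol between the two sides of the market. We write $T_\delta(S)$ for the smallest query budget of an $S$-bit scheme that, on every instance, outputs a $\delta$-accurate matching with probability at least $2/3$.

\subsection{Our Contributions}

\paragraph{A tight trade-off between predictions and queries.} Our main result (Corollary~\ref{cor:main}) is that for every fixed $\delta\in(0,1]$, all $m,q\ge1$, and all $S\ge0$,
\begin{equation}\label{eq:main}
T_\delta(S)+n=\Theta_\delta\!\left(n+nm\,2^{-S/(\delta n)}\right).
\end{equation}
The hidden constants depend only on $\delta$, and nothing is lost in the exponent. The upper bound is deterministic and uses only list queries. The lower bound, Theorem~\ref{thm:lower}, allows both kinds of queries. It holds on instances with a unique stable matching, and for success probabilities as small as $2^{-n}$.

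\paragraph{Optimality of rank windows.} For $q=\delta=1$, the right side of~\eqref{eq:main} is the cost of WDA. Thus, up to a constant factor and $O(n)$ queries, WDA cannot be improved in the worst case even by changing both the algorithm and what is predicted. In particular, reducing the cost to $O(n^{2-\alpha})$ queries, for $0<\alpha\le1$, requires $\alpha n\log_2 n-O(n)$ predicted bits. This is essentially an $\alpha$ fraction of the bits needed to write down the matching itself.

\paragraph{Hospitals with several positions.} The exponent in~\eqref{eq:main} counts bits per \emph{resident}. A predicted rank, window, or cutoff for each hospital amounts to only $O(m\log n)$ bits. Once $q\ge\log n$, every prediction of this length leaves $T_1(S)+n=\Omega(nm)$, which is the cost of reading the whole instance. Windows remain optimal in these markets if they are placed on the residents' lists (Theorem~\ref{thm:windows}).

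\paragraph{Recovering part of a stable matching.} By~\eqref{eq:main}, settling for a fixed fraction $\delta$ of the pairs multiplies the value of each predicted bit by $1/\delta$, and by no more. The scheme that achieves this (Theorem~\ref{thm:partial}) makes few queries, but we do not claim that it runs in polynomial time. For $S=0$ and $q=1$, our lower bound extends the $\Omega(n^2)$ bound of \citet[Corollary~3.1]{gnor19} from $\delta>1/2$ to every fixed $\delta>0$.

\paragraph{Long predictions.} A prediction may be long and still say little about the current instance, as with a record of past markets. Theorem~\ref{thm:lower} also covers predictions of any length whose mutual information with our random instance is at most $S$ bits. For a fixed success probability $p$, the exponent becomes $S/(p\delta n)$, and this is again tight.

\paragraph{A sharp direct product theorem.} An $S$-bit prediction can be guessed with probability $2^{-S}$. We therefore need to bound the success probability of algorithms without predictions at scales as small as $n^{-\Theta(n)}$. Theorem~\ref{thm:product} supplies this bound. For a suitable pair of random sets, in which each element is common with probability $s\le1/9$, a protocol with $T$ bits of communication finds $k$ common elements with probability at most $(s(64T/k+18))^k$.

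\subsection{Related Work}\label{sec:related}

\paragraph{Lower bounds for stable matching.} \citet{nh90} proved a quadratic lower bound for deterministic list queries, and \citet{segal07} proved one for nondeterministic communication. \citet{gnor19} handled randomized algorithms with Boolean queries by a reduction from set disjointness. \citet[Theorem~5.1]{mmns26} adapted that reduction to show that \emph{checking} a predicted matching is hard even when it is almost entirely correct. A reduction from one disjointness instance gives no bound against trusted predictions, since a single predicted bit can reveal the answer. Our instances borrow the encoding of sets by the tops of preference lists from \citet{gnor19}, and the use of backup agents from \citet{mmns26}. \citet{bampis24} study query minimization from the different viewpoint of competitive analysis.

\paragraph{Set intersection.} The closest result to Theorem~\ref{thm:product} is due to \citet{klauck10}. He showed that, for some constants $\alpha,\beta,\gamma>0$, a protocol with $\beta N$ bits finds $k\le\gamma N$ common elements of two subsets of an $N$-element universe with worst-case probability at most $2^{-\alpha k}$. Such a bound tolerates only $\alpha$ predicted bits per element. We need the base of the exponent to shrink in proportion to the communication. We follow Klauck's plan of weighing each successful rectangle under a second distribution that has more common elements. The new step is Lemma~\ref{lem:rectangle}, which takes the place of his intersection sampling lemma.

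For a single common element, bounds that are linear in the advantage appear in the work of \citet{bm13}, \citet{bp13}, \citet{gw16}, and \citet{watson18}. The proof of Lemma~\ref{lem:rectangle} uses a one-coordinate estimate in the spirit of these papers. It also uses the entropy method of \citet{razborov92} and \citet{bjks04}, with the conditioning of \citet{bbcr10}. \citet{ops19} bound the probability of a rectangle under correlated strings in terms of the sizes of its sides, whereas we compare the same rectangle under two nearby correlations.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and identify binary strings with sets. We use $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm.

An instance with capacities, which need not be equal, has an associated one-to-one \defn{seat instance}. Each hospital is replaced by one seat per position, and each seat inherits the hospital's list. Every resident ranks the seats of a hospital consecutively, in a fixed order. We use the following classical facts~\citep{gs62,gi89}.

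\begin{theorem}\label{thm:classic}
Every instance has a resident-optimal stable matching, which every resident weakly prefers to every other stable matching. Merging the seats of each hospital gives a bijection from the stable matchings of the seat instance to those of the original instance.
\end{theorem}

Our upper bounds rely on two further results. The first is the correctness of WDA. Its proof uses no property of the windows other than that they are contiguous.

\begin{theorem}[{\citealp[Theorem~3.4]{mmns26}}]\label{thm:wda}
In a one-to-one instance, give each agent on one side a contiguous window of its list, and suppose that some stable matching matches all of these agents within their windows. Delete all pairs outside the windows, and run deferred acceptance with the other side proposing. The result matches every agent and is stable in the original instance.
\end{theorem}

\begin{theorem}[{\citealp[Theorem~1.1]{kow18}}]\label{thm:count}
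There is an absolute constant $C_0\ge1$ such that every one-to-one instance with $k$ agents per side has at most $C_0^k$ stable matchings.
\end{theorem}

\section{Algorithms with Short Predictions}\label{sec:upper}

This section proves the upper bound in~\eqref{eq:main}.

\subsection{Windows on the Residents' Lists}

We begin with exact stability, where the bound is a direct consequence of Theorem~\ref{thm:wda}. For $q=1$, the scheme below is WDA with the names of the two sides exchanged.

\begin{theorem}\label{thm:windows}
For every $S\ge0$, there is a deterministic polynomial-time $S$-bit scheme that finds a stable matching with at most $4nm\,2^{-S/n}+2n$ list queries.
\end{theorem}
\begin{proof}
Let $b=\lfloor S/n\rfloor$ and $w=\lceil m/2^b\rceil$. Split the ranks $1,\ldots,m$ into at most $2^b$ intervals of length at most $w$. The predictor picks a stable matching and reports, for each resident, the interval that contains the rank of its hospital.

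The algorithm reads this window of each resident's list. For every hospital $h$ in the window of $r$, it also asks for the rank of $r$ on $L(h)$. This takes at most $2nw\le4nm\,2^{-S/n}+2n$ queries. In the seat instance the windows are still contiguous and still contain a stable matching, and the answers determine all the pruned lists. By Theorems~\ref{thm:wda} and~\ref{thm:classic}, deferred acceptance with the seats proposing yields a stable matching.
\end{proof}

\subsection{Recovering Part of a Stable Matching}

For $\delta<1$, we would like to spend the whole prediction on $\delta n$ residents and ignore the others. The difficulty is that a stable matching of the smaller market need not extend to one of the full market. Theorem~\ref{thm:count} lets the predictor point to one that does, using only $O(n)$ more bits.

\begin{theorem}\label{thm:partial}
For every $\delta\in(0,1]$ and $S\ge0$, there is a deterministic $S$-bit scheme that finds a $\delta$-accurate matching with $O_\delta(n+nm\,2^{-S/(\delta n)})$ list queries.
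\end{theorem}
\begin{proof}
We may assume that $S\le\delta n\log m$, since the claimed bound is already $O_\delta(n)$ at this value. Let $\gamma=2+\log C_0$. If $S<\gamma n$, then reading the whole instance with $2nm$ queries meets the bound. Otherwise, let
\[
k=\lceil\delta n\rceil,\qquad b=\lfloor(S-\gamma n)/k\rfloor,\qquad w=\lceil m/2^b\rceil .
\]
Fix a set $R'$ of $k$ residents and a partition of the hospitals into at most $2^b$ groups of size at most $w$.

The predictor picks a stable matching $\mu$. It reports the group of $\mu(r)$ for each $r\in R'$, which has at most $2^{bk}$ possibilities. It also reports the numbers $q_h=|\mu(h)\cap R'|$, which have at most $\binom{k+m-1}{m-1}\le2^{2n}$ possibilities.

For each $r\in R'$ and each hospital $h$ in the reported group, the algorithm queries the ranks of $r$ and $h$ on each other's lists. This takes at most $2kw$ queries. It then forms an instance $I'$ on $R'$ and the hospitals with $q_h>0$, in which $h$ has capacity $q_h$. In $I'$, each agent first ranks the agents with which it forms a queried pair, in their true order, and then the remaining agents in a fixed order.

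The restriction of $\mu$ to $R'$ is stable in $I'$. Indeed, all of its pairs were queried. A pair that blocks it in $I'$ must therefore be a queried pair, and this pair would also block $\mu$ in $I$. By Theorems~\ref{thm:classic} and~\ref{thm:count}, $I'$ has at most $C_0^k\le C_0^n$ stable matchings. The predictor can construct $I'$ too, and it reports the index of the restriction of $\mu$ in the lexicographic list of these matchings. The algorithm recovers this restriction and completes it arbitrarily. The prediction has at most $bk+\gamma n\le S$ bits.

Finally, $b\ge S/k-\gamma/\delta-1$, and
\[
\frac{S}{\delta n}-\frac Sk=\frac{S}{\delta n}\cdot\frac{k-\delta n}{k}\le\frac{\log m}{\delta n}\le\frac1\delta .
\]
Hence $w\le1+2^{1+(\gamma+1)/\delta}\,m\,2^{-S/(\delta n)}$, which gives the claimed number of queries.
\end{proof}

\paragraph{Discussion.} For $\delta=1$, this scheme either reads the whole instance or recovers the very matching that the predictor picked. The same query bound therefore holds for any fixed rule that selects a stable matching, such as the one that minimizes the sum of ranks.

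\section{A Direct Product Theorem for Set Intersection}\label{sec:product}

In this section, we bound the probability that a short protocol finds many common elements of two sets. For $0\le t\le1/9$, define a distribution $\nu_t$ on pairs of bits by
\[
\nu_t(0,0)=\tfrac13+t,\qquad \nu_t(0,1)=\nu_t(1,0)=\tfrac13-t,\qquad \nu_t(1,1)=t .
\]
We write $(X,Y)\sim\nu_t^N$ when the pairs $(X_i,Y_i)$, $i\in[N]$, are drawn independently from $\nu_t$. Increasing $t$ creates more common elements, but it changes neither the distribution of $X$ nor that of $Y$. A \defn{rectangle} is a set $A\times B$ with $A,B\subseteq\{0,1\}^N$.

\subsection{Rectangles under a Change of Correlation}

We show that a rectangle loses weight only slowly as $t$ grows. We first need an inequality for a single coordinate. Throughout, we take $0/0$ to be $0$.

\begin{observation}\label{obs:twopoint}
For all $a_0,a_1,b_0,b_1\ge0$,
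\[
-(a_1-a_0)(b_1-b_0)\le b_0\,\frac{(a_1-a_0)^2}{\max(a_0,a_1)}+a_0\,\frac{(b_1-b_0)^2}{\max(b_0,b_1)} .
\]
\end{observation}
\begin{proof}
We may assume that the left side is positive and, by symmetry, that $a_1>a_0$ and $b_0>b_1$. Let $\alpha=1-a_0/a_1$ and $\beta=1-b_1/b_0$, both in $(0,1]$. After division by $a_1b_0$, the claim reads $\alpha\beta\le\alpha^2+(1-\alpha)\beta^2$. The right side minus the left side is $(\alpha-\beta)^2+\alpha\beta(1-\beta)\ge0$.
\end{proof}

\begin{lemma}\label{lem:rectangle}
For every rectangle $\Gamma$ and all $0<s\le t\le1/9$,
\[
\nu_t^N(\Gamma)\ge\nu_s^N(\Gamma)^{\exp(32(t-s))}.
\]
\end{lemma}
\begin{proof}
We may assume that $\Gamma=A\times B$ is nonempty. Then $F(t):=\nu_t^N(\Gamma)$ is a polynomial that is positive on $(0,1/9]$. We prove that on this interval
\begin{equation}\label{eq:ode}
-F'(t)\le32\,F(t)\ln\frac1{F(t)} .
\end{equation}
This says that $e^{-32t}\ln(1/F(t))$ is nonincreasing, which implies the lemma.

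Fix $t$, and write $F=F(t)$ and $P=\nu_t^N$. Let $Q$ be $P$ conditioned on $\Gamma$. The Kullback--Leibler divergence, in nats, is $\KL(Q\|P)=\ln(1/F)$.

We first compute $F'(t)$. Fix a coordinate $i$, and let $V_i=(X_{<i},Y_{>i})$. For $u,v\in\{0,1\}$, define the following functions of $V_i$:
\[
a_{i,u}=P\big((X_{<i},u,X_{>i})\in A\mid V_i\big),\qquad
b_{i,v}=P\big((Y_{<i},v,Y_{>i})\in B\mid V_i\big).
\]
Under $P$ and given $V_i$, the variables $X_{>i}$, $Y_{<i}$, and $(X_i,Y_i)$ are independent. Hence
\begin{equation}\label{eq:factor}
P(\Gamma\mid V_i,\,X_i=u,\,Y_i=v)=a_{i,u}\,b_{i,v}.
\end{equation}
The derivative of $\nu_t(u,v)$ is $(-1)^{u+v}$, and $V_i$ is independent of $(X_i,Y_i)$. The product rule thus gives
\begin{equation}\label{eq:derivative}
F'(t)=\sum_{i=1}^N\E_P\big[(a_{i,1}-a_{i,0})(b_{i,1}-b_{i,0})\big].
\end{equation}

Next, we divide the divergence among the coordinates. Let
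\[
\Delta_i=\E_Q\KL\big(Q_{X_i\mid V_i,Y_i}\,\big\|\,P_{X_i\mid Y_i}\big),\qquad
\Delta_i'=\E_Q\KL\big(Q_{Y_i\mid V_i,X_i}\,\big\|\,P_{Y_i\mid X_i}\big).
\]
The distribution $Q_{X_i\mid V_i,Y_i}$ is an average of $Q_{X_i\mid X_{<i},Y}$ over $Y_{<i}$. By convexity,
\[
\Delta_i\le\E_Q\KL\big(Q_{X_i\mid X_{<i},Y}\,\big\|\,P_{X_i\mid Y_i}\big).
\]
The right side is the term for $X_i$ in the chain rule for $\KL(Q\|P)$, with the variables revealed in the order $Y,X_1,\ldots,X_N$. The same argument applies to $\Delta_i'$ with the order $X,Y_N,\ldots,Y_1$. Therefore,
\begin{equation}\label{eq:budget}
\sum_{i=1}^N(\Delta_i+\Delta_i')\le2\ln(1/F).
\end{equation}

Finally, we bound $\Delta_i$ from below by keeping only the outcomes with $Y_i=0$. We drop the index $i$ from $a_{i,u}$ and $b_{i,v}$. Let
\[
\lambda=P(X_i=1\mid Y_i=0)=\frac{1-3t}{2}\in\Big[\frac13,\frac12\Big],\qquad \bar a=(1-\lambda)a_0+\lambda a_1 .
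\]
By~\eqref{eq:factor}, each value $d$ of $V_i$ satisfies $Q(V_i=d,Y_i=0)=P(V_i=d)\cdot\frac23\,\bar a\,b_0/F$. When this is positive,
\[
Q(X_i=1\mid V_i=d,Y_i=0)-\lambda=\frac{\lambda a_1}{\bar a}-\lambda=\frac{\lambda(1-\lambda)(a_1-a_0)}{\bar a}.
\]
By Pinsker's inequality, the divergence between two Bernoulli distributions is at least twice the squared difference of their means. Since $\lambda(1-\lambda)\ge2/9$ and $\frac43\cdot(\frac29)^2>\frac1{16}$, we obtain
\[
F\Delta_i\ge\frac43\lambda^2(1-\lambda)^2\,\E_P\!\left[b_0\frac{(a_1-a_0)^2}{\bar a}\right]
\ge\frac1{16}\,\E_P\!\left[b_0\frac{(a_1-a_0)^2}{\max(a_0,a_1)}\right].
\]
In the same way, $F\Delta_i'\ge\frac1{16}\E_P[a_0(b_1-b_0)^2/\max(b_0,b_1)]$. Observation~\ref{obs:twopoint} and~\eqref{eq:derivative} now give $-F'(t)\le16F\sum_i(\Delta_i+\Delta_i')$. Together with~\eqref{eq:budget}, this proves~\eqref{eq:ode}.
\end{proof}

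\subsection{Finding Many Common Elements}

A deterministic protocol with $T$ bits of communication partitions the inputs into at most $2^T$ rectangles. This is the only property of protocols that we use. The idea is that raising $s$ to $t$ makes any $k$ named elements more likely to be common, by a factor of $(t/s)^k$. By Lemma~\ref{lem:rectangle}, the other coordinates cannot cancel much of this gain. The total weight of the rectangles is still $1$, so the success probability at $s$ must have been small.

\begin{theorem}\label{thm:product}
Let $k\in[N]$, $T\ge0$, and $0<s\le1/9$. Partition $\{0,1\}^N\times\{0,1\}^N$ into at most $2^T$ rectangles, and label each rectangle with a $k$-element subset of $[N]$. Let $(X,Y)\sim\nu_s^N$, and let $J$ be the label of the rectangle that contains $(X,Y)$. Then
\[
\Pr[J\subseteq X\cap Y]\le\left(s\left(\frac{64T}{k}+18\right)\right)^{k}.
\]
\end{theorem}
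\begin{proof}
Let $t=k/(32T+9k)\le1/9$, so that the claimed bound is $(2s/t)^k$. If $t<s$, there is nothing to prove. Assume that $t\ge s$, and let $\theta=e^{32t}$.

Consider a rectangle $\Gamma$ of the partition. Setting both inputs to $1$ on its label leaves a rectangle $\Gamma'$, possibly empty, on the other $N-k$ coordinates. Let $p_\Gamma=\nu_s^{N-k}(\Gamma')$. The probability in the theorem equals $s^k\sum_\Gamma p_\Gamma$.

By Lemma~\ref{lem:rectangle}, we have $\nu_t^N(\Gamma)\ge t^k\,\nu_t^{N-k}(\Gamma')\ge t^kp_\Gamma^{\theta}$. The rectangles are disjoint, so $\sum_\Gamma p_\Gamma^\theta\le t^{-k}$. H\"older's inequality and the bound $1-1/\theta\le32t$ give
\[
\sum_\Gamma p_\Gamma\le2^{T(1-1/\theta)}\,t^{-k/\theta}\le2^{32tT}\,t^{-k}\le(2/t)^k. \qedhere
\]
\end{proof}

\paragraph{Discussion.} The base of the exponent is optimal up to a constant factor when $2k\le T\le\min(2N,k/s)$. In this range, exchanging the first $\lfloor T/2\rfloor$ coordinates already succeeds with probability at least $\binom{\lfloor T/2\rfloor}{k}s^k(1-s)^{T/2}=(\Omega(sT/k))^k$.

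\section{Lower Bound}\label{sec:lower}

We now show that the schemes of Section~\ref{sec:upper} are optimal. We hide almost every pair of the stable matching as a common element of two sets, one held by each side of the market. The rest of this section proves the following theorem, in which $c_\delta:=\frac{\delta}{96}\,2^{-20/\delta}$.

\begin{theorem}\label{thm:lower}
For all $m\ge4$ and $q\ge1$, there is a distribution $\D$ over instances with a unique stable matching for which the following holds. Let $\delta\in(0,1]$, and suppose that a scheme with at most $T$ list and Boolean queries outputs a $\delta$-accurate matching with probability $p>0$ when $I\sim\D$.
\begin{enumerate}[label=(\alph*)]
\item If it is an $S$-bit scheme, then
\[T+n\ge c_\delta\,nm\,2^{-(S+\log(1/p))/(\delta n)}.\]
\item If the mutual information between the instance and the prediction, conditioned on the algorithm's coins, is at most $S$ bits, then
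\[T+n\ge c_\delta\,nm\,2^{-(S+1)/(p\delta n)}.\]
\end{enumerate}
\end{theorem}

Two requirements shape the construction. First, nearly all residents must take part in the encoding, since setting aside a constant fraction of them would change the exponent. Second, a list query must reveal only one bit of the encoded sets, even though its answer can have $\log n$ bits. We meet both by splitting the market into three classes and using the agents of each class as placeholders on the lists of another.

\paragraph{Constructing the instance.} Let $\ell=\lfloor(m-1)/3\rfloor$, and note that $\ell\ge m/6$. There are three types of agents:
\begin{itemize}[noitemsep]
\item the \defn{main} hospitals $h_{g,i}$ and residents $r_{g,j}$, where $g\in\mathbb Z_3$ is the class, $i\in[\ell]$, and $j\in[\ell q]$;
\item one \defn{backup} hospital $h^*$ and a set $R^*$ of $q$ backup residents;
\item $m-3\ell-1\le2$ \defn{padding} hospitals, each with $q$ padding residents of its own.
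\end{itemize}
There are $n'=3\ell q\ge n-3q$ main residents. Let $U=\mathbb Z_3\times[\ell]\times[\ell q]$, and identify $(g,i,j)\in U$ with the pair $(r_{g,j},h_{g,i})$. Let $N=|U|=n'\ell$. We define an instance $I(x,y)$ for all $x,y\in\{0,1\}^U$.

For a main hospital $h_{g,i}$, define sequences $\sigma,\bar\sigma$ of length $\ell q$. For a main resident $r_{g,j}$, define sequences $\tau,\bar\tau$ of length $\ell$. Their entries are
\[
(\sigma_j,\bar\sigma_j)=\begin{cases}(r_{g,j},\,r_{g+1,j})&\text{if }x_{g,i,j}=1,\\(r_{g+1,j},\,r_{g,j})&\text{if }x_{g,i,j}=0,\end{cases}
\qquad
(\tau_i,\bar\tau_i)=\begin{cases}(h_{g,i},\,h_{g+1,i})&\text{if }y_{g,i,j}=1,\\(h_{g+1,i},\,h_{g,i})&\text{if }y_{g,i,j}=0.\end{cases}
\]
With bars denoting concatenation, the preference lists are
\[
L(h_{g,i})=[\,\sigma\mid R^*\mid\bar\sigma\mid\text{all others}\,],\qquad
L(r_{g,j})=[\,\tau\mid h^*\mid\bar\tau\mid\text{all others}\,].
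\]
A padding hospital ranks its own residents first and $R^*$ next. A padding resident ranks its own hospital first and $h^*$ next. The hospital $h^*$ ranks $R^*$ last, and every resident in $R^*$ ranks $h^*$ last. All unspecified orders are fixed independently of $x$ and $y$.

The \defn{shortlist} of a non-backup agent is the part of its list above the backup agents. A pair of non-backup agents is \defn{mutual} if each is on the other's shortlist.

\begin{observation}\label{obs:mutual}
The mutual pairs of $I(x,y)$ are the pairs in $x\cap y$, together with the pairs formed by a padding hospital and one of its own residents.
\end{observation}
\begin{proof}
The claim about padding agents is immediate. A main agent of class $g$ shortlists only main agents of classes $g$ and $g+1$. If a mutual pair has classes $g$ and $g'$, then both $g'-g$ and $g-g'$ lie in $\{0,1\}$ modulo $3$, so $g=g'$. The pair $(r_{g,j},h_{g,i})$ is mutual exactly when $x_{g,i,j}=y_{g,i,j}=1$.
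\end{proof}

\begin{observation}\label{obs:queries}
A deterministic algorithm with no prediction and at most $T$ queries partitions the pairs $(x,y)$ into at most $2^T$ rectangles, such that its output on $I(x,y)$ is constant on each rectangle.
\end{observation}
\begin{proof}
The hospitals' lists depend only on $x$, and the residents' lists only on $y$. The answer to a list query is determined by at most one bit of $x$ or $y$. So every query has at most two possible answers on these instances and depends on only one of $x$ and $y$. By induction, each query splits the current rectangle into at most two rectangles.
\end{proof}

\paragraph{Planted matching.} Call $\pi\subseteq U$ an \defn{assignment} if each main resident is in exactly one of its pairs and each main hospital is in exactly $q$. Let $\mu_\pi$ be the matching that extends $\pi$ by giving each padding hospital its own residents and giving $R^*$ to $h^*$.

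To sample from $\D$, choose an assignment $\pi$ uniformly at random. Set $(x_e,y_e)=(1,1)$ for $e\in\pi$. For each $e\in U\setminus\pi$, independently choose $(x_e,y_e)$ uniformly from $\{(0,0),(0,1),(1,0)\}$. The instance is $I(x,y)$, and we have $x\cap y=\pi$. We also write $\D$ for the distribution of $(x,y)$.

\begin{lemma}\label{lem:unique}
If $x\cap y$ is an assignment $\pi$, then $\mu_\pi$ is the unique stable matching of $I(x,y)$.
\end{lemma}
\begin{proof}
We first show that $\mu_\pi$ is stable. Every non-backup agent has all of its partners on its shortlist. It can therefore block only with another agent on its shortlist, and such a blocking pair would be mutual. By Observation~\ref{obs:mutual}, every mutual pair is already in $\mu_\pi$. So is every pair of backup agents. Hence there is no blocking pair.

Next, we show that every stable matching gives $R^*$ to $h^*$. In the resident-optimal stable matching, each non-backup resident does at least as well as in $\mu_\pi$, so it is not assigned to $h^*$. Thus $h^*$ is filled by $R^*$. This means that the best stable partner of each resident in $R^*$ is its last choice $h^*$, and so it has no other stable partner.

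Finally, let $\mu$ be any stable matching, let $r$ be a non-backup resident, and let $h=\mu(r)\ne h^*$. The hospital $h^*$ prefers $r$ to its own residents, so $r$ must prefer $h$ to $h^*$. Every resident in $R^*$ prefers $h$ to $h^*$, so $h$ must prefer $r$ to all of $R^*$. Therefore $(r,h)$ is mutual and belongs to $\mu_\pi$. It follows that $\mu=\mu_\pi$.
\end{proof}

The coordinates of $\D$ are not independent. The next lemma compares $\D$ with the distribution of Section~\ref{sec:product}. It loses a factor of $2^{O(n)}$, which will cost only a factor depending on $\delta$ in the number of queries.

\begin{lemma}\label{lem:dominate}
Let $s=1/(9\ell)$. Then $\D(x,y)\le2^{6n}\,\nu_s^N(x,y)$ for all $x,y$.
\end{lemma}
\begin{proof}
Using $(\ell q)!\ge(\ell q/e)^{\ell q}$ and $q!\le q^q$, the number of assignments is
\[
W=\left(\frac{(\ell q)!}{(q!)^\ell}\right)^3\ge(\ell/e)^{n'}.
\]
For $(x,y)$ in the support of $\D$, we have $\D(x,y)=W^{-1}3^{-(N-n')}$ and $\nu_s^N(x,y)\ge s^{n'}(1/3-s)^{N-n'}$. Bernoulli's inequality gives $(1-3s)^\ell\ge2/3$, and so $(1-3s)^N\ge(2/3)^{n'}$. Hence
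\[
\frac{\D(x,y)}{\nu_s^N(x,y)}\le W^{-1}s^{-n'}(1-3s)^{-N}\le\left(\frac e\ell\cdot9\ell\cdot\frac32\right)^{n'}\le2^{6n}. \qedhere
\]
\end{proof}

\paragraph{Algorithms without predictions.} We can now show that even a tiny success probability requires many queries.

\begin{lemma}\label{lem:noprediction}
Let $\Lambda\ge0$. Suppose that a deterministic algorithm with no prediction and at most $T$ queries outputs a $\delta$-accurate matching with probability at least $2^{-\Lambda}$ when $I\sim\D$. Then $T+n\ge c_\delta\,nm\,2^{-\Lambda/(\delta n)}$.
\end{lemma}
\begin{proof}
If $m<6/\delta$ or $\Lambda>\delta n\log m$, then the right side is at most $n$ and we are done. Assume that neither holds, and let $k=\lceil\delta n\rceil-3q$. Since $3q=3n/m\le\delta n/2$, we have $\delta n/2\le k\le n'$. By Lemma~\ref{lem:unique}, a $\delta$-accurate matching agrees with $\mu_\pi$ on at least $k$ main residents.

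Fix a set $K$ of $k$ main residents, and consider the rectangles from Observation~\ref{obs:queries}. If the output on a rectangle assigns every resident of $K$ to a main hospital of the same class, label the rectangle with these $k$ pairs. Otherwise, give it an arbitrary $k$-element label. Whenever the output agrees with $\mu_\pi$ on $K$, the label is contained in $\pi=x\cap y$. By Theorem~\ref{thm:product} and Lemma~\ref{lem:dominate}, this has probability at most
\[
2^{6n}\left(\frac{64T/k+18}{9\ell}\right)^k\le2^{6n}\left(\frac{8(T+k)}{k\ell}\right)^k
\]
under $\D$. There are at most $2^n$ choices of $K$. A union bound gives $2^{-\Lambda}\le2^{7n}(8(T+k)/(k\ell))^k$, that is,
\[
T+k\ge\frac{k\ell}{8}\,2^{-(\Lambda+7n)/k}.
\]
To finish, note that $k\le n$, $k\ell\ge\delta nm/12$, and $7n/k\le14/\delta$. Also,
\[
\frac\Lambda k-\frac{\Lambda}{\delta n}=\frac{\Lambda}{\delta n}\cdot\frac{\delta n-k}{k}\le(\log m)\,\frac{3q}{\delta n/2}=\frac{6\log m}{\delta m}\le\frac6\delta .
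\]
Substituting these bounds gives $T+n\ge\frac{\delta}{96}\,2^{-20/\delta}\,nm\,2^{-\Lambda/(\delta n)}$.
\end{proof}

\paragraph{Removing the prediction.} It remains to turn a scheme into an algorithm without predictions.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Uniqueness of the stable matching is Lemma~\ref{lem:unique}. Let $p_0>0$ be the largest probability with which a deterministic algorithm with no prediction and at most $T$ queries is $\delta$-accurate on $\D$. Let $\omega$ denote the coins of the scheme, which are independent of $I$. Fixing $\omega$ and supplying the same prediction $z$ on every instance gives an algorithm of this kind.

For (a), fix $\omega$. The scheme can succeed on $I$ only if one of the at most $2^S$ fixed predictions leads to success on $I$. Hence $p\le2^Sp_0$, and we apply Lemma~\ref{lem:noprediction} with $\Lambda=S+\log(1/p)$.

For (b), the mutual information between $I$ and $(Z,\omega)$ is at most $S$. This quantity is the divergence, in bits, of their joint distribution from the product of their marginals. The algorithm succeeds with probability $p$ under the joint distribution, and with some probability $p'\le p_0$ under the product. By the data processing inequality,
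\[
S\ge p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}\ge p\log\frac1{p_0}-1 .
\]
We apply Lemma~\ref{lem:noprediction} with $\Lambda=(S+1)/p$.
\end{proof}

Combining the upper and lower bounds gives our main result.

\begin{corollary}\label{cor:main}
For every $\delta\in(0,1]$, all $m,q\ge1$ with $n=mq$, and all $S\ge0$,
\[
T_\delta(S)+n=\Theta_\delta\!\left(n+nm\,2^{-S/(\delta n)}\right).
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:partial}. For the lower bound, $T_\delta(S)+n\ge n$ always holds, and this suffices when $m<4$. For $m\ge4$, Theorem~\ref{thm:lower}(a) with $p\ge2/3$ also gives $T_\delta(S)+n\ge2^{-1/\delta}c_\delta\,nm\,2^{-S/(\delta n)}$.
\end{proof}

\paragraph{Discussion.} The factor $p$ in the exponent of Theorem~\ref{thm:lower}(b) is necessary. Using the shared coins, a scheme can run Theorem~\ref{thm:partial} with $S/p$ bits with probability $p$, and send a constant prediction otherwise. It reveals at most $S$ bits of information, succeeds with probability at least $p$, and makes $O_\delta(n+nm\,2^{-S/(p\delta n)})$ queries.

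The lower bound can also be stated in terms of prediction error. Let $q=1$ and $\eta\in[n]$. At most $2n/\eta$ windows of radius $\eta$ cover a list, so $n\log(2n/\eta)$ bits can describe such windows around a stable matching. Any algorithm that finds a stable matching whenever it is given such windows therefore has $T+n=\Omega(n\eta)$. This remains true if it also receives $O(n)$ arbitrary predicted bits.

\section{Conclusion}

We determine how many preference queries a trusted prediction of a given length can save in the worst case, up to a constant factor and an additive $O(n)$. Each predicted bit per resident halves the cost of finding a stable matching, and rank windows already achieve this rate. When only a fixed fraction $\delta$ of the pairs must be right, each bit is worth $1/\delta$ times as much. Larger savings from predictions of the same length must come from assumptions about the preferences or from stronger queries.

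Our upper bounds count a list query as one step. If only Boolean queries are allowed, the lower bound is unchanged and the upper bounds grow by a factor of $O(\log n)$. We do not close this gap, which for $S=0$ is the one raised by \citet{gnor19}.

\end{document}
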